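# Exact Sample Complexity of Learning Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how many samples are needed to learn a random convolutional neural network (CNN). The network may have any fixed depth, several filters per layer, overlapping patches and any non-constant Lipschitz activation. All layers are unknown. When the filters are long and the sample size $n$ is proportional to the number $P$ of weights, the Bayes-optimal test error is given by an explicit variational formula. We also give a leave-one-out gradient method. For smooth activations and every sufficiently large ratio $n/P$, it attains the optimal error to any fixed accuracy in polynomial time. The method needs an arbitrarily weak hint about the weights in general, and no hint for one non-overlapping filter in one hidden layer.

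## 1 Introduction

Weight sharing lets a CNN act on a large input with few parameters, and it is the usual explanation for the data efficiency of CNNs. The teacher–student model makes this quantitative. Labels come from an unknown network, and one asks how many samples are needed to learn it.

Cao and Gu (2019) considered one hidden layer with $k$ nodes and a single non-overlapping filter of size $r$. They obtained the sample complexity $\tilde O((k+r)\epsilon^{-2})$, and argued that it is tight by comparison with a lower bound for linear activations. They left open the cases of overlapping filters and of deep networks with multiple filters.

We treat these cases together and compute the whole optimal learning curve. Our contributions are the following.

- **An exact formula.** Theorem 4.1 gives the limiting optimal test error for $n=\alpha P$. It yields matching upper and lower bounds for the actual activation, and it holds for non-Gaussian pixels as well.
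- **An algorithm attaining it.** Theorems 4.3 and 4.4 show that, for large $\alpha$, a polynomial-time method loses nothing against the Bayes-optimal predictor, not even a constant factor.
- **Sharp thresholds.** For one ReLU hidden layer, prediction becomes possible at an explicit multiple of $\sqrt{kr}$ samples. With two or more hidden layers the error drops discontinuously. For deep networks, nonlinear activations need far more samples than linear ones.

The results are asymptotic. They concern Gaussian teacher weights and long filters, with the depth, channel numbers and overlap ratios fixed.

| | Layers | Multiple filters | Overlap | Activation | Sample complexity |
|---|---|---|---|---|---|
| Du et al. (2018) | 2 | no | yes | linear | $\tilde O(P\epsilon^{-2})$ |
| Du and Goel (2018) | 2 | no | less than half | (leaky) ReLU | polynomial |
| Oymak and Soltanolkotabi (2018) | any | no | no | smooth | $O(P\epsilon^{-2}\log L)$, under a gain condition |
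| Cao and Gu (2019) | 2 | no | no | monotone | $\tilde O(P\epsilon^{-2})$ |
| **This paper** (random teacher) | any | yes | any fixed ratio | Lipschitz | exact |

**Notation.** We write $g$ for a standard Gaussian variable or vector. Constants $C,c$ do not depend on $P$. A vector in $\mathbb R^P$ is *flat* if its largest entry is $o(\sqrt P)$ in absolute value. Limits of random quantities are in probability.

## 2 Related Work

Provable algorithms for shallow CNNs include those of Goel et al. (2018), Du and Goel (2018) and Cao and Gu (2019). Oymak and Soltanolkotabi (2018) reduce deep non-overlapping CNNs to a tensor approximation problem, without proving that it can be solved efficiently. Yang et al. (2026) estimate the span of several filters by Stein's method. These works bound rates and do not identify the optimal error.

Exact Bayes errors are known for generalized linear models (Barbier et al., 2019), networks with finitely many hidden nodes (Aubin et al., 2018), and extensive-rank matrix sensing (Xu et al., 2025). They are also known for deep dense networks with $n$ proportional to the width, where the network reduces to a linear model (Camilli et al., 2025). For deep dense networks with $n\asymp P$, Barbier et al. (2025) give non-rigorous replica predictions. Schülke et al. (2016) give such predictions for low-rank matrix sensing, which contains the linear, non-overlapping, two-layer case of our model. Daniels et al. (2022) study the different problem of recovering the input of a convolutional network with known filters.

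The proof of Theorem 4.1 uses adaptive interpolation (Barbier and Macris, 2019). Order-preserving paths and the use of Itô calculus for overlap concentration are due to Reeves (2020). The answer resembles the Hopf formula of Chen et al. (2022), and our covariance recursion is a weight-space analogue of that of Poole et al. (2016). The algorithm is a cavity version of message passing (Rangan, 2011). Its analysis borrows fluctuation averaging from random matrix theory (Erdős et al., 2013).

## 3 The Deep Convolutional Neural Network

Layer $\ell=1,\dots,L$ has $c_\ell$ filters, stride $s_\ell$ and filter size $r_\ell=\omega_\ell s_\ell$. The integer $\omega_\ell$ is the overlap ratio. The input has $c_0$ channels, and the last layer is a linear readout, so $c_L=\omega_L=1$. With $x^0=x$ and $W^\ell_j\in\mathbb R^{c_\ell\times c_{\ell-1}}$, set
$$
z^\ell_p=\frac1{\sqrt{r_\ell c_{\ell-1}}}\sum_{j=1}^{r_\ell}W^\ell_j\,x^{\ell-1}_{ps_\ell+j},\qquad
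x^\ell_p=\sigma(z^\ell_p)-\mathbb E_x\sigma(z^\ell_p),\qquad f(x;\theta)=z^L_0 .
$$
Positions $p$ range over $\mathbb Z$, but only $O(P^L)$ pixels enter $f$. The centering is the mean subtraction of batch normalization, with population statistics.

The vector $\theta$ of all weights has dimension $P=\sum_\ell s_\ell d_\ell$, where $d_\ell=\omega_\ell c_\ell c_{\ell-1}$. We let $P\to\infty$ with $L$, $c_\ell$, $\omega_\ell$ and $\beta_\ell=s_\ell/P$ fixed, and with $n/P\to\alpha>0$.

The teacher is $\theta^*\sim N(0,I_P)$. The learner sees $n$ independent samples with labels $y_i=f(x_i;\theta^*)+\nu g_i$, where $\nu>0$. It also sees a *hint* $Y_\gamma=\sqrt\gamma\,\theta^*+g_0$. The case $\gamma=0$ means no hint. The test error of a predictor $\hat f$ is $\mathbb E_x(\hat f(x)-f(x;\theta^*))^2$, and $\mathcal R(n)$ denotes the smallest achievable expected test error.

**Assumption 3.1.** The activation $\sigma$ is Lipschitz and is scaled so that $\operatorname{Var}\sigma(g)=1$. The pixels are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

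**Assumption 3.2** (for the algorithm only)**.** The activation is smooth, and each derivative of positive order is bounded. The pixel law has all moments and can be sampled.

After scaling, ReLU satisfies the first assumption. Sigmoid, tanh and softplus satisfy both.

The *one-hidden-layer model* is the case $L=2$, $c_0=c_1=\omega_1=1$, with $r=s_1$ and $k=s_2$. Appendix D shows that Theorem 4.1 with $\gamma=0$ also covers the uncentered form used by Cao and Gu, with a uniformly random unit filter and second layer $N(0,I_k/k)$.

## 4 The Learning Curve and Leave-one-out Gradient Descent

### 4.1 The Optimal Learning Curve

Cut each filter into $\omega_\ell$ blocks of length $s_\ell$. For $1\le j\le s_\ell$, define $w^\ell_j\in\mathbb R^{d_\ell}$ by $w^\ell_j[i,a,u]=W^\ell_{is_\ell+j}[a,u]$, where $0\le i<\omega_\ell$. Put $w_j^\ell=0$ for other $j$. The *overlap* of two weight vectors is
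$$
R_\ell(\theta,\theta')(t)=\frac1{s_\ell}\sum_j w^\ell_j\,(w'^{\ell}_{j+t})^\top,\qquad t\in\mathbb Z .
$$

We identify a matrix sequence $A$ with the block Toeplitz operator $[A(j-i)]_{i,j\in\mathbb Z}$. The order $\preceq$, products and functions refer to these operators, or equivalently to their Fourier symbols. For tuples $A=(A_1,\dots,A_L)$ they are applied layer by layer. Put
$$
\operatorname{Tr}A=\sum_\ell\beta_\ell\operatorname{tr}A_\ell(0),\qquad \langle A,B\rangle=\operatorname{Tr}(A^\top B),
$$
so that $\operatorname{Tr}I=1$. A finitely supported tuple also acts on $\mathbb R^P$ through its finite sections, and then $\theta^\top A\theta'=P\langle A,R(\theta,\theta')\rangle$.

Let $\psi(t)$ be the covariance of $\sigma(g)$ and $\sigma(g')$ when $g,g'$ have correlation $t$. It is a power series with nonnegative coefficients. It satisfies $\psi(0)=0$, $\psi(1)=1$, and
$$
\psi'(0)=\xi^2,\quad \xi:=\mathbb E[g\sigma(g)],\qquad \psi'(1)=\chi:=\mathbb E\sigma'(g)^2 .
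$$
Define
$$
(q_\ell\star C)(p)[a,a']=\frac1{\omega_\ell c_{\ell-1}}\sum_{i-i'=p}\ \sum_{t,u,u'}q_\ell(t)[(i,a,u),(i',a',u')]\;C(t)[u,u'] .
$$
With $\psi$ applied *entrywise*, let
$$
C_0=I,\qquad K_\ell=q_\ell\star C_{\ell-1},\qquad C_\ell=\psi(K_\ell),\qquad \Xi(q)=K_L(0),\qquad e(q)=1-\Xi(q).
$$
We will see that $\Xi(q)$ is the limiting covariance of two networks whose weights have overlap $q$.

On $\mathcal Q=\{q:\ q_\gamma\preceq q\preceq I\}$, where $q_\gamma=\frac\gamma{1+\gamma}I$, define
$$
J(q)=\tfrac12\operatorname{Tr}\big[\gamma(I-q)-q-\log(I-q)\big],\qquad
\Phi(q)=\frac\alpha2\log\Big(1+\frac{e(q)}{\nu^2}\Big)+J(q),
$$
$$
\mathsf b(q)=\frac{\alpha\nabla\Xi(q)}{\nu^2+e(q)},\qquad \mathsf T(q)=I-\big((1+\gamma)I+\mathsf b(q)\big)^{-1}.
$$
Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. The set $\mathcal Q$ is compact under entrywise convergence and $J$ is convex and lower semicontinuous, so $\Phi$ has minimizers. Let $\mathcal E(\alpha)$ be the least value of $e$ at a minimizer. It is nonincreasing in $\alpha$.

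**Theorem 4.1.** Under Assumption 3.1, the mutual information between $\theta^*$ and the observations is $P\min_{\mathcal Q}\Phi+o(P)$, and
$$
\mathcal E(\alpha)\le\liminf\mathcal R(n)\le\limsup\mathcal R(n)\le\mathcal E(\alpha-).
$$
In particular, $\mathcal R(n)\to\mathcal E(\alpha)$ for all but countably many $\alpha$. Every minimizer satisfies $q=\mathsf T(q)$.

Since $\Xi$ depends on finitely many entries of $q$, the fixed-point equation is finite-dimensional. For the next statement, let $p_\ell=\beta_\ell d_\ell$ be the fraction of weights in layer $\ell$. Let $D=\sum_\ell p_\ell(L-\ell)$ be the mean distance of a weight from the output.

**Corollary 4.2.** Let $\gamma=0$.

(a) We have $\mathcal E(\alpha)\sim\nu^2/(\alpha-1)$ as $\alpha\to\infty$, and also as $\nu\to0$ with $\alpha>1$ fixed. If $\alpha<1$, then $\mathcal E(\alpha)$ stays bounded away from zero as $\nu\to0$.

(b) If $L\ge3$, then $\mathcal E$ equals $1$ below a positive threshold and has a jump there.

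(c) Let $\sigma$ be non-affine and put $\alpha^*=D\log\chi/\log(1+\nu^{-2})$. For $\varepsilon\in(0,1)$ and $D\ge D_0(\varepsilon,\sigma,\nu)$,
$$
\mathcal E((1-\varepsilon)\alpha^*)\ge1-\varepsilon,\qquad \mathcal E((1+\varepsilon)\alpha^*)\le\varepsilon .
$$
For linear $\sigma$, already $\alpha=C_{\varepsilon,\nu}(1+\log L)$ gives $\mathcal E(\alpha)\le\varepsilon$.

(d) In the one-hidden-layer model, suppose $\psi(u)\le\xi^2(u+u^2/3+u^4/20)$ on $[0,1]$. This holds for ReLU and whenever $\xi^2\ge3/4$. Then $\mathcal E(\alpha)=1$ for $\alpha<\alpha_c$ and $\mathcal E(\alpha)<1$ for $\alpha>\alpha_c$, where
$$
\alpha_cP=(1+\nu^2)\sqrt{kr}/\xi^2 .
$$

The limit in (a) is the risk of least squares with $P$ features. The quantity $PD$ in (c) is essentially the one in the VC bound of Bartlett et al. (2019).

### 4.2 Algorithm Description

The algorithm evaluates the gradient of each sample at an iterate computed without that sample. A vector $\tau\in[0,1]^n$ records which samples are used, and $\tau^i$ denotes $\tau$ with entry $i$ set to zero.

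**Algorithm 1 (leave-one-out gradient descent).** Start from $h_0=\gamma I$ and $m_0(\tau)=\sqrt\gamma\,Y_\gamma/(1+\gamma)$. Define the deterministic sequences
$$
q_t=I-(I+h_t)^{-1},\qquad b_t=\mathsf b(q_t),\qquad h_{t+1}=\gamma I+b_t .
$$
Let $V_t$ be the inverse of the $P\times P$ matrix $I+h_t$, and put
$$
\bar f_t(x;m)=\mathbb E_g f(x;m+V_t^{1/2}g),\qquad
\mu_{t,i}(m)=\frac{y_i-\bar f_t(x_i;m)}{\nu^2+e(q_t)}\,\nabla_m\bar f_t(x_i;m).
$$
For $t=0,\dots,T-1$, set
$$
m_{t+1}(\tau)=V_{t+1}\Big[\sqrt\gamma\,Y_\gamma+b_tm_t(\tau)+\sum_{i=1}^n\tau_i\,\mu_{t,i}\big(m_t(\tau^i)\big)\Big]. \tag{4.1}
$$
Output $\bar f_T(\cdot\,;m_T(\mathbf 1))$.

Only binary vectors $\tau$ with at most $T$ zeros are needed. With probability tending to one, all data and iterates have polynomially bounded norms. On that region every map above has a polynomial Lipschitz constant. Every expectation, including the centering constants and their gradients, is of a variable with polynomial variance. Monte Carlo evaluation to inverse-polynomial accuracy therefore changes the test error by $o(1)$. For fixed $T$ the algorithm uses polynomially many real operations, with an exponent depending on $T$ and $L$.

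### 4.3 Convergence Analysis of Algorithm 1

**Theorem 4.3.** Let Assumptions 3.1 and 3.2 hold, and let $\gamma>0$. For each fixed $T$, the test error of Algorithm 1 converges to $e(q_T)$. The sequence $q_T$ increases to the smallest fixed point of $\mathsf T$. For all sufficiently large $\alpha$, depending on $\gamma$ and the model,
$$
|e(q_T)-\mathcal E(\alpha)|\le C\,2^{-T}.
$$

More generally, $e(q_T)\to\mathcal E(\alpha)$ whenever $\mathsf T$ has only one fixed point.

### 4.4 Initialization

In the one-hidden-layer model the hint can be removed. Arrange $x_i$ as a $k\times r$ matrix $X_i$ and put $M(\tau)=\frac1n\sum_i\tau_iy_iX_i$.

**Theorem 4.4.** Consider the one-hidden-layer model with Gaussian pixels, $\gamma=0$, $\xi\ne0$ and $\alpha>\alpha_c$, under Assumptions 3.1 and 3.2. Initialize Algorithm 1 with the top singular vectors of $M(\tau)$, scaled and signed as in Appendix C. Then its test error is at most $e(q_T)+o(1)$, and $e(q_T)<1$. For all sufficiently large $\alpha$, we have $|e(q_T)-\mathcal E(\alpha)|\le C2^{-T}$.

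## 5 Proof of the Main Theory

Both proofs rest on two facts about the network. These and Lemma 5.3 are proved in Appendix A.

**Lemma 5.1.** The function $\Xi$ is $C^1$, takes values in $[0,1]$ on $\mathcal Q$, and satisfies $\Xi(I)=1$. If $q\preceq q'$ in $\mathcal Q$, then $0\preceq\nabla\Xi(q)\preceq\nabla\Xi(q')$.

**Lemma 5.2.** We have $\mathbb E_xf(x;\theta)^4\le C(1+\|\theta\|^2/P)^{2L}$. Suppose $\theta^0,\dots,\theta^k$ are flat and $R(\theta^a,\theta^b)\to q^{ab}\in\mathcal Q$ entrywise, with $q^{aa}=I$. Then the law over $x$ of $(f(x;\theta^a))_a$ converges to the centered Gaussian law with covariances $\Xi(q^{ab})$.

### 5.1 The Learning Curve

We replace the samples, one at a time, by direct noisy observations of the weights. It is convenient to allow labels $\sqrt{\lambda_i}f(x_i;\theta^*)+g_i$, where the $\lambda_i$ are known, bounded and i.i.d. Put
$$
G(q)=\tfrac12\mathbb E_\lambda\log(1+\lambda e(q)).
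$$
By Lemma 5.1, $-\nabla G$ is positive semidefinite and order-preserving.

For finitely supported $h\succeq\gamma I$, consider $N$ samples together with the observation $h^{1/2}\theta^*+g$. Let $F(N,h)$ be their mutual information with $\theta^*$. Let $\hat\theta$ be the posterior mean and put $Q(N,h)=\mathbb ER(\hat\theta,\hat\theta)$.

Observing at level $h+A$ is equivalent to observing independently at levels $h$ and $A$. Orthogonality of martingale increments therefore shows that $Q(N,h)\in\mathcal Q$ and that $Q$ is order-preserving in $h$. The I-MMSE identity gives, for $A\succeq0$,
$$
F(N,h+A)-F(N,h)=\frac P2\int_0^1\langle A,I-Q(N,h+tA)\rangle\,dt. \tag{5.1}
$$

**Lemma 5.3.** For each $B$ there is a sequence $\epsilon=\epsilon_P\to0$, with $\epsilon\ge P^{-1/4}$, having the following property. Along any sequence with $N\le BP$, $h\preceq BI$ and
$$
\eta(N,h):=\operatorname{Tr}[Q(N,h+\epsilon I)-Q(N,h)]\to0,
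$$
we have $F(N+1,h)-F(N,h)=G(Q(N,h))+o(1)$.

Put $\iota(b)=\frac12\operatorname{Tr}\log((1+\gamma)I+b)$.

**Lemma 5.4.** Let $b$ be a bounded, order-preserving map from $\mathcal Q$ to positive semidefinite tuples with a fixed finite support. There are $Q_1,\dots,Q_n\in\mathcal Q$ such that
$$
\frac{F(n,\gamma I)}P=\iota\Big(\frac1n\sum_Nb(Q_N)\Big)+\frac1n\sum_N\Big[\alpha G(Q_N)-\tfrac12\langle b(Q_N),I-Q_N\rangle\Big]+o(1).
$$

*Proof.* Take $\epsilon$ from Lemma 5.3 with $B$ large, and let $K=\lfloor\epsilon^{-1/2}\rfloor$. For $a=0,\dots,K$ define a path backwards in $N$:
$$
h^a_n=(\gamma+a\epsilon)I,\qquad Q^a_N=Q(N-1,h^a_N),\qquad h^a_{N-1}=h^a_N+b(Q^a_N)/n .
$$
Both $Q$ and $b$ preserve order, so by induction $h^{a+1}_N\succeq h^a_N+\epsilon I$. Hence, for every $N$,
$$
\sum_{a<K}\eta(N-1,h^a_N)\le\sum_{a<K}\operatorname{Tr}[Q^{a+1}_N-Q^a_N]\le1 .
$$
Choose a path on which the average of $\eta$ is at most $1/K$, and drop the index $a$. Then $\eta\le K^{-1/2}$ at all but $o(n)$ steps. Also $b/n\preceq\epsilon I$ for large $P$. At these steps Lemma 5.3 and (5.1) give, uniformly,
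$$
F(N,h_N)-F(N-1,h_{N-1})=G(Q_N)-\frac P{2n}\langle b(Q_N),I-Q_N\rangle+o(1).
$$
At the other steps both sides are bounded.

Sum over $N$. By (5.1), removing the shift $a\epsilon I$ at both ends costs $O(P\sqrt\epsilon)$. Finally, $F(0,\gamma I+b)=\frac12\log\det((1+\gamma)I+b)$. By Szegő's theorem this equals $P\iota(b)+o(P)$, uniformly over bounded $b\succeq0$ with fixed support. ∎

**Proof of Theorem 4.1.** Apply $\log\det X\le\operatorname{tr}(X-I)$ to the symbol of $(I-q)^{1/2}((1+\gamma)I+b)(I-q)^{1/2}$. For $b\succeq0$ this gives
$$
\iota(b)-\tfrac12\langle b,I-q\rangle\le J(q), \tag{5.2}
$$
with equality exactly when $q=I-((1+\gamma)I+b)^{-1}$. Since $J$ is convex, a minimizer $q$ of $\Phi$ also minimizes $J(\cdot)-\frac12\langle\mathsf b(q),\cdot\rangle$. By (5.2), $q=\mathsf T(q)$.

*Upper bound on the information.* Fix $q\in\mathcal Q$ and use Lemma 5.4 with
$$
b(Q)=-2\alpha\int_0^1\nabla G(q+t(Q-q))\,dt .
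$$
Then $\alpha G(Q)=\alpha G(q)-\frac12\langle b(Q),Q-q\rangle$. Writing $\bar b$ for the average of the $b(Q_N)$, we obtain
$$
F(n,\gamma I)/P=\alpha G(q)+\iota(\bar b)-\tfrac12\langle\bar b,I-q\rangle+o(1)\le\alpha G(q)+J(q)+o(1).
$$

*Lower bound on the information.* Let $1/\delta$ be an integer and put $(\mathsf Sq)(t)=(1-\delta|t|)_+\,q(t)$. The map $\mathsf S$ averages the symbol against the Fejér kernel. So it is self-adjoint, fixes $I$, preserves order, and satisfies $\iota(\mathsf Sb)\ge\iota(b)$ by concavity. Set
$$
\tilde Q=(1-\delta)\mathsf SQ+\delta q_\gamma,\qquad b^\circ=(I-\tilde Q)^{-1}-(1+\gamma)I,\qquad b(Q)=\mathsf Sb^\circ .
$$
This map is admissible in Lemma 5.4, because inversion reverses order. Since $\tilde Q\preceq\mathsf SQ$,
$$
\iota(b(Q))-\tfrac12\langle b(Q),I-Q\rangle\ge\iota(b^\circ)-\tfrac12\langle b^\circ,I-\tilde Q\rangle=J(\tilde Q).
$$
Moreover $|G(Q)-G(\tilde Q)|\le C\delta$. Concavity of $\iota$ now gives $F(n,\gamma I)/P\ge\min(\alpha G+J)-C\delta-o(1)$. Letting $\delta\to0$,
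$$
F(n,\gamma I)/P\to\min_{\mathcal Q}(\alpha G+J). \tag{5.3}
$$

*From information to error.* To $n$ samples with $\lambda_i=\nu^{-2}$, add $n'=\lfloor\delta P\rfloor$ weak samples with $\lambda_i=\lambda\le\nu^{-2}$. Formula (5.3) applies, since making the two types random changes their numbers by $O(\sqrt P)$. The added information, divided by $P$, converges to
$$
\min\Big[\Phi+\frac\delta2\log(1+\lambda e)\Big]-\min\Phi=\frac{\delta\lambda}2\,\mathcal E(\alpha)+o(\lambda)\qquad(\lambda\downarrow0).
$$
The expansion follows from compactness and lower semicontinuity.

For a scalar $U$ in Gaussian noise, the derivative of the information in the signal-to-noise ratio is half the MMSE. The derivative of the MMSE is $-\mathbb E[\operatorname{Var}(U\mid\cdot)^2]\ge-\mathbb EU^4$ (Guo et al., 2011). A weak sample is a degraded ordinary sample. So in the chain rule each weak sample adds at least $\frac\lambda2[\mathcal R(n+n')-C\lambda]$ and at most $\frac\lambda2\mathcal R(n)$. Letting $\lambda\to0$,
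$$
\limsup\mathcal R(n+n')\le\mathcal E(\alpha)\le\liminf\mathcal R(n).
$$
Since $\alpha$ and $\delta$ are arbitrary, the theorem follows. ∎

### 5.2 The Algorithm

Here and in Appendix B, $O(\cdot)$ and $o(\cdot)$ for random quantities are meant in every fixed $L^p$. Fix $t$ and drop it from $\mu_{t,i}$. Let $\mathbb E_i$ average over sample $i$ given $\theta^*$, and put $\bar\mu=\mathbb E_i\mu_i$ and $\tilde\mu_i=\mu_i-\bar\mu$.

Call $m$ *calibrated* at step $t$ if it is flat, $\|m\|=O(\sqrt P)$, and both $R(m,m)$ and $R(m,\theta^*)$ converge to $q_t$. The next three lemmas are proved in Appendix B.

**Lemma 5.5.** For fixed vectors $m,u_0,\dots,u_k$, with the $L^p$ norm taken over sample $i$,
$$
\big\|u_0^\top\nabla^k\mu_i(m)[u_1,\dots,u_k]\big\|_{L^p}\le C\Big(1+\frac{\|m\|+\|\theta^*\|}{\sqrt P}\Big)^C\prod_{a=0}^k\frac{\|u_a\|}{\sqrt P}.
$$

**Lemma 5.6.** Let $m$ be calibrated and not depend on samples $i\ne j$. Let $A\succeq0$ be finitely supported. Then:

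1. The test error of $\bar f_t(\cdot\,;m)$ is $e(q_t)+o(1)$.
2. $n\bar\mu(m)=b_t(\theta^*-m)+o(\sqrt P)$.
3. $\alpha\,\mathbb E_i[\tilde\mu_i(m)^\top A\tilde\mu_i(m)]=\langle A,b_t\rangle+o(1)$.
4. $\mathbb E_i\mathbb E_j\langle\nabla\tilde\mu_i(m),\nabla\tilde\mu_j(m)\rangle_F^2=o(1/P)$.

The last lemma shows that reusing samples adds no variance to leading order. Cauchy–Schwarz alone would give $O(1/P)$, which is not enough.

**Lemma 5.7.** Let $H$ be a random symmetric $P\times P$ matrix, $\delta$ a random vector, and $(H',\delta')$ an independent copy of $(H,\delta)$. Suppose $\mathbb E\|\delta\|^2\le\kappa$ and $\|u^\top Hv\|_{L^2}\le\kappa/P$ for all unit vectors $u,v$. If $\mathbb E\langle H,H'\rangle_F^2\le\varepsilon^2/P$, then for every fixed matrix $A$,
$$
|\mathbb E[\delta'^\top HAH'\delta]|\le C_\kappa\|A\|\,\varepsilon^{1/3}/P .
$$

**Proof of Theorem 4.3.** Consider smooth random functions $U(\tau)$ that do not depend on sample $i$ when $\tau_i=0$. Call $U$ *regular of size $a$* if
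$$
\|\partial_SU(\tau)\|=O(aP^{-|S|/2}),\qquad \partial_S=\prod_{j\in S}\partial/\partial\tau_j,
$$
uniformly in $\tau$ and in sets $S$ of any fixed size, including $S=\emptyset$.

We prove by induction that $m_t$ is regular of size $\sqrt P$ and that $m_t(\mathbf 1)$ is calibrated. This holds for $t=0$. Assume it for $t$, and put
$$
\zeta(\tau)=\sum_i\tau_i\,\tilde\mu_i(m_t(\tau^i)).
$$

*Step 1: regularity.* Let $u$ be a unit vector depending only on $(\theta^*,g_0)$, and put $U_i=u^\top\tilde\mu_i(m_t(\tau^i))$. The chain rule and Lemma 5.5 give $\partial_SU_i=O(P^{-(1+|S|)/2})$. Also $\mathbb E_i\partial_SU_i=0$. We have
$$
\partial_S(u^\top\zeta)=\sum_{i\in S}\partial_{S\setminus i}U_i+\sum_{i\notin S}\tau_i\,\partial_SU_i .
$$
The first sum is $O(P^{-|S|/2})$.

Expand the $p$-th power of the second sum, with $p$ even. Consider a tuple $(i_1,\dots,i_p)$ in which exactly $s$ indices occur once. For each such index $j$, write each other factor as its value at $\tau_j=0$ plus the integral of its $\tau_j$-derivative. If no factor is differentiated in $\tau_j$, then only one factor depends on sample $j$, and the term has mean zero.

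Every remaining term contains at least $s$ extra derivatives, so it is $O(P^{-p(1+|S|)/2-s/2})$. There are $O(n^{(p+s)/2})$ such tuples. Hence $u^\top\zeta$ is regular of size $1$.

Taking coordinate vectors for $u$ shows that $\zeta$ is regular of size $\sqrt P$ and that $\zeta(\mathbf 1)$ is flat. Each entry of an overlap is a linear functional of $\zeta$, so $R(\zeta,\theta^*)\to0$ and $R(\zeta,g_0)\to0$ as well. By Lemma 5.5, $\bar\mu(m_t(\tau^i))$ is regular of size $P^{-1/2}$. Equation (4.1) now shows that $m_{t+1}$ is regular of size $\sqrt P$.

*Step 2: pairs of samples.* Fix a finitely supported $A\succeq0$ and put
$$
Z_{ij}=\tilde\mu_i(m_t(\mathbf 1^i))^\top A\,\tilde\mu_j(m_t(\mathbf 1^j)).
$$
For $i\ne j$ let
$$
m=m_t(\mathbf 1^{ij}),\qquad \delta_i=m_t(\mathbf 1^j)-m,\qquad\delta_j=m_t(\mathbf 1^i)-m,\qquad H_i=\nabla\tilde\mu_i(m).
$$
By regularity $\|\delta_i\|=O(1)$, and $m$ is calibrated. The matrix $H_i$ is symmetric because $\mu_i$ is a gradient. Given everything except samples $i$ and $j$, the pairs $(H_i,\delta_i)$ and $(H_j,\delta_j)$ are i.i.d.

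Write $\tilde\mu_i(m+\delta_j)=\tilde\mu_i(m)+d_i$. Then $\mathbb E_id_i=0$. Lemma 5.5, with $u_0$ running over a basis for the norm bounds, gives
$$
\|\tilde\mu_i(m)\|=O(1),\qquad\|d_i\|=O(P^{-1/2}),\qquad \|d_i-H_i\delta_j\|=O(P^{-1}),
$$
$$
\tilde\mu_i(m)^\top A\tilde\mu_j(m)=O(P^{-1/2}),\qquad \tilde\mu_i(m)^\top Ad_j=O(P^{-1}).
$$
The last bound uses that $\tilde\mu_i(m)$ and $\delta_i$ do not depend on sample $j$. Consequently
$$
Z_{ij}=O(P^{-1/2}),\qquad \mathbb E_iZ_{ij},\ \mathbb E_jZ_{ij}=O(P^{-1}),\qquad \mathbb E_i\mathbb E_jZ_{ij}=o(P^{-1}). \tag{5.4}
$$
For the third estimate, note that $\mathbb E_i\mathbb E_jZ_{ij}=\mathbb E_i\mathbb E_j[\delta_j^\top H_iAH_j\delta_i]+O(P^{-3/2})$. Apply Lemma 5.7 conditionally. Its constant $\kappa$ is bounded in probability, and $\varepsilon\to0$ by Lemma 5.6(4). The second estimate upgrades convergence in probability to convergence in $L^p$.

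*Step 3: the noise covariance.* The function $U=\zeta^\top A\zeta/P-\langle A,b_t\rangle$ is regular of size $1$. For $i\ne j$,
$$
U(\mathbf 1)=U(\mathbf 1^{ij})+[U(\mathbf 1^i)-U(\mathbf 1^{ij})]+[U(\mathbf 1^j)-U(\mathbf 1^{ij})]+O(P^{-1}).
$$
The first term depends on neither sample. Each bracket is $O(P^{-1/2})$ and depends on only one of them. By (5.4), $\mathbb E[U(\mathbf 1)Z_{ij}]=o(1/P)$.

Similarly, Lemma 5.6(3) gives $\alpha\,\mathbb E[U(\mathbf 1)Z_{ii}]=\langle A,b_t\rangle\,\mathbb EU(\mathbf 1)+o(1)$. These estimates are uniform in $i,j$ by exchangeability. Therefore
$$
\mathbb EU(\mathbf 1)^2=\frac1P\sum_{i,j}\mathbb E[U(\mathbf 1)Z_{ij}]-\langle A,b_t\rangle\,\mathbb EU(\mathbf 1)\to0 .
$$
As $A$ is arbitrary, $R(\zeta(\mathbf 1),\zeta(\mathbf 1))\to b_t$.

*Step 4: calibration.* By (4.1) and Lemma 5.6(2),
$$
m_{t+1}(\mathbf 1)=V_{t+1}\big[h_{t+1}\theta^*+\sqrt\gamma\,g_0+\zeta(\mathbf 1)\big]+o(\sqrt P).
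$$
The bracket is flat. Its overlap with $\theta^*$ tends to $h_{t+1}$, and its self-overlap tends to $h_{t+1}^2+h_{t+1}$.

Applying a polynomial in $h_{t+1}$ preserves flatness and multiplies the limiting overlaps by the corresponding operator, since boundary effects involve $O(1)$ coordinates. The same holds for $V_{t+1}$, which is a uniform limit of such polynomials. Both overlaps of $m_{t+1}(\mathbf 1)$ thus tend to $h_{t+1}(I+h_{t+1})^{-1}=q_{t+1}$. This completes the induction, and Lemma 5.6(1) gives the test error.

*Step 5: the fixed point.* We have $q_{t+1}=\mathsf T(q_t)$. The map $\mathsf T$ is continuous and order-preserving, and $q_0$ is the least element of $\mathcal Q$. So $q_t$ increases to the smallest fixed point.

Fix $\kappa\in(0,1)$. At $q=\kappa I$, each layer of $\nabla\Xi$ is a positive multiple of $I$, by (A.1) and (A.2) below. Lemma 5.1 then gives $\mathsf b(q)\succeq c\alpha I$ on $\{q\succeq\kappa I\}$. Under Assumption 3.2 we have $\psi\in C^2[-1,1]$, so $\mathsf b$ is $C\alpha$-Lipschitz in operator norm. For large $\alpha$, the map $\mathsf T$ therefore sends this set into itself with Lipschitz constant at most $C\alpha/(c\alpha)^2\le1/2$. Take $\kappa=\gamma/(1+\gamma)$. The fixed point is then unique, and by Theorem 4.1 it is the minimizer of $\Phi$. ∎

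## 6 Conclusions and Future Work

We computed the optimal learning curve of random deep CNNs with multiple overlapping filters, and gave conditions under which it is attained in polynomial time. Several questions remain.

- For $L\ge3$ our algorithm needs a hint. The linear case contains rank-one tensor regression, so we expect a computational gap without one.
- The analysis of the algorithm does not cover ReLU, although Theorem 4.1 does.
- The exponent of the running time grows with the number of iterations. An Onsager correction should remove this dependence.
- Growing channel numbers or overlap ratios would require new order parameters.

## Appendix A. Proofs of Lemmas 5.1–5.3

### A.1 Proof of Lemma 5.1

Let $q_\ell,C\succeq0$, with $C$ finitely supported. The inner sum in the definition of $\star$ defines a matrix $B$ indexed by pairs $(i,a)$. Its quadratic form at $v$ is the trace pairing of the positive semidefinite sequences $(v\otimes I)^\top q_\ell(v\otimes I)$ and $C$. Hence $B\succeq0$. The quadratic form of $q_\ell\star C$ at $(v_j)$ is a positive multiple of $\sum_j\sum_{i,i'}v_{j-i}^\top B_{ii'}v_{j-i'}\ge0$.

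Thus $\star$ preserves positivity. So does the entrywise product $\circ$, by Schur's theorem. Both are bilinear, so both preserve order on positive arguments.

Let a bar denote the mean diagonal entry at lag zero. Direct calculation gives
$$
I\star C=\bar C\,I,\qquad \overline{q_\ell\star I}=\bar q_\ell . \tag{A.1}
$$
By induction $0\preceq K_\ell,C_\ell\preceq I$, with $K_\ell=C_\ell=I$ at $q=I$. Both sequences vanish at lags $|p|\ge\omega_\ell$.

Extend $\psi$ to a $C^1$ function on $\mathbb R$. Then $\Xi$ is a $C^1$ function of finitely many entries. It is invariant under $q\mapsto q^\top$, so its gradient at a symmetric point is symmetric. In a direction $A$,
$$
\dot K_\ell=A_\ell\star C_{\ell-1}+q_\ell\star\dot C_{\ell-1},\qquad \dot C_\ell=\psi'(K_\ell)\circ\dot K_\ell . \tag{A.2}
$$
The series $\psi$ and $\psi'$ have nonnegative coefficients. For $A\succeq0$, induction shows that these derivatives are positive semidefinite and increase with $q$. ∎

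### A.2 Proof of Lemma 5.2

Let $\omega=\max_\ell\omega_\ell$. Once all strides exceed $\omega$, induction shows that $(x^\ell_p)_p$ is stationary and $\omega$-dependent, jointly for all weight vectors. Split a sum into $\omega+1$ sums of independent terms. For centered $\omega$-dependent variables $U_j$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality then gives
$$
\Big\|\sum_ja_jU_j\Big\|_{L^p}\le C\|a\|\max_j\|U_j\|_{L^p}. \tag{A.3}
$$
Applying this at each layer proves the moment bound.

Suppose the cross-covariances at layer $\ell-1$ converge to $C_{\ell-1}(q^{ab})$. Expand $\operatorname{Cov}(z^\ell_0(\theta^a),z^\ell_p(\theta^b))$. The term with block indices $i,i'$ and positions $j,j'$ involves the lag $(p+i'-i)s_\ell+j'-j$. The terms with $i-i'=p$ sum to $(q^{ab}_\ell\star C_{\ell-1})(p)+o(1)$. Only $O(1)$ other terms are nonzero, and they vanish in the limit by flatness.

Flatness and bounded fourth moments give Lyapunov's condition. The central limit theorem for arrays with a fixed dependence range (Orey, 1958) shows that the preactivations are asymptotically jointly Gaussian, with unit variances. Since $\sigma$ is Lipschitz, the cross-covariances of $x^\ell$ converge to $\psi(K_\ell)$. Induction on $\ell$ finishes the proof. ∎

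### A.3 Proof of Lemma 5.3

Given the inputs and the $\lambda_i$, write all observations as $Y=\mathcal T(\theta^*)+g\in\mathbb R^{N+P}$. With $\theta\sim N(0,I_P)$, put
$$
\Lambda=\log\mathbb E_\theta\exp\big(Y^\top\mathcal T(\theta)-\tfrac12\|\mathcal T(\theta)\|^2\big).
$$
We use repeatedly that a posterior sample has the prior law and is independent of the inputs.

*Concentration of $\Lambda$.* We claim $\mathbb E|\Lambda-\mathbb E\Lambda|=o(P)$, uniformly over $N\le BP$ and $h\preceq(B+1)I$.

Let $\Lambda_k$ be defined without coordinate $k$ of $Y$. By Jensen's inequality,
$$
-\tfrac12Y_k^2-\mathbb E[\mathcal T_k(\theta^*)^2\mid Y_{-k}]\le\Lambda-\Lambda_k\le\tfrac12Y_k^2 .
$$
Both bounds are bounded in $L^2$ by Lemma 5.2. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(\Lambda\mid\theta^*)\le CP$.

Next let $\varphi(\theta^*)=\mathbb E[\Lambda\mid\theta^*]$. Let $\theta_+$ and $\theta_-$ have the prior law conditioned on $\varphi$ being at least, respectively at most, its median. Their densities with respect to the prior are at most $2$. Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian gives a coupling with $\mathbb E\|\theta_+-\theta_-\|^2\le8\log2$.

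Lemma 5.2 with overlap $I$ shows that $\mathbb E(f(x;\theta_+)-f(x;\theta_-))^2\to0$. With common inputs and noise, we get $\mathbb E\|Y_+-Y_-\|^2=o(P)$. The function $\Lambda$ is convex in $Y$. Its gradient $\mathbb E[\mathcal T\mid Y]$ has mean square $O(P)$, also at $Y_+$. Therefore
$$
\mathbb E|\varphi-\operatorname{med}\varphi|\le\mathbb E[\Lambda(Y_+)-\Lambda(Y_-)]\le\mathbb E\big[\|\nabla\Lambda(Y_+)\|\,\|Y_+-Y_-\|\big]=o(P).
$$
This proves the claim. Choose $\epsilon\to0$ with $\epsilon\ge P^{-1/4}$ and $\mathbb E|\Lambda-\mathbb E\Lambda|\le\epsilon^2P$.

*Overlap of the posterior mean.* Fix a finitely supported $A$ with $0\preceq A\preceq I$. For $0\le t\le\epsilon$, observe in addition $tA^{1/2}\theta^*$ plus a standard Brownian motion. Let $\hat\theta_t$ and $\Lambda_t$ be the resulting posterior mean and log-likelihood ratio. Then $\Lambda_t$ has the law of $\Lambda$ at level $h+tA$, and $\mathbb E\|\hat\theta_t-\hat\theta\|^2\le P\eta$. Itô's formula gives
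$$
\Lambda_\epsilon-\Lambda_0=\frac12\int_0^\epsilon\hat\theta_t^\top A\hat\theta_t\,dt+\int_0^\epsilon\hat\theta_t^\top A^{1/2}\,d\tilde B_t,
$$
where $\tilde B$ is the innovation Brownian motion. So $2(\Lambda_\epsilon-\Lambda_0)/(\epsilon P)$ differs from $\langle A,R(\hat\theta,\hat\theta)\rangle$ by at most $C(\sqrt\eta+(\epsilon P)^{-1/2})$ in $L^1$. Its own fluctuation in $L^1$ is $O(\epsilon)$. Hence $R(\hat\theta,\hat\theta)-Q(N,h)\to0$ entrywise.

*Overlap of posterior samples.* Let $\Gamma$ be the posterior covariance, and take $A=I$ above. The extra observation provides an estimator of $\theta^*$ whose error is independent noise with covariance $I/\epsilon$ (compare El Alaoui and Montanari, 2022). By the law of total covariance,
$$
\Gamma\preceq I/\epsilon+\operatorname{Cov}(\hat\theta_\epsilon\mid Y),\qquad\text{so}\qquad\mathbb E\|\Gamma\|\le1/\epsilon+P\eta=o(P).
$$
For independent posterior samples $\theta^1,\theta^2$,
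$$
R(\theta^1,\theta^2)-R(\hat\theta,\hat\theta)=R(\theta^1-\hat\theta,\theta^2)+R(\hat\theta,\theta^2-\hat\theta).
$$
Each entry on the right has $L^1$ norm at most $C(\mathbb E\|\Gamma\|/P)^{1/2}\to0$.

*One more sample.* Pass to a subsequence on which $Q(N,h)\to q$. The teacher and the posterior samples are exchangeable, so all their pairwise overlaps tend to $q$. For a fresh sample $(x,\lambda,y)$,
$$
F(N+1,h)-F(N,h)=-\tfrac12-\mathbb E\log U,\qquad U=\mathbb E_{\theta\sim\text{posterior}}\exp\big(-\tfrac12(y-\sqrt\lambda f(x;\theta))^2\big).
$$
Each moment of $U\in(0,1]$ involves finitely many posterior samples. By Lemma 5.2, $U$ converges in law to the same expression for a Gaussian signal with conditional variance $e(q)$. Jensen's inequality and the fourth-moment bound show that $\log U$ is bounded in $L^2$. The increment therefore converges to $\frac12\mathbb E_\lambda\log(1+\lambda e(q))=G(q)$. ∎

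## Appendix B. Proofs of Lemmas 5.5–5.7

### B.1 Proof of Lemma 5.5

Every parameter derivative of $x^\ell$ is centered and $\omega$-dependent. Apply (A.3) to the linear step. Apply the chain rule and Hölder's inequality to the activation. By induction on $\ell$, each coordinate $U$ of $z^\ell$ or $x^\ell$ satisfies
$$
\|\partial_{u_1}\cdots\partial_{u_k}U\|_{L^p}\le C(1+\|\theta\|/\sqrt P)^C\prod_a\big(\|u_a\|/\sqrt P\big). \tag{B.1}
$$
Averaging over $g$ gives the same bound for $\bar f_t$. The product rule finishes the proof. ∎

### B.2 Proof of Lemma 5.6

We first differentiate the limit in Lemma 5.2. Let $\mathcal K(\theta,\theta')=\mathbb E_x[f(x;\theta)f(x;\theta')]$. Suppose $\theta,\theta'$ are flat, with self-overlaps tending to $I$ and overlap tending to $q$. We claim
$$
\nabla_\theta\mathcal K(\theta,\theta')=P^{-1}\nabla\Xi(q)\,\theta'+\upsilon(\theta)+\varrho(\theta,\theta'),\qquad \sqrt P\,\|\varrho\|\to0, \tag{B.2}
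$$
where $\upsilon$ depends only on $\theta$ and $q$.

Let dots denote derivatives in $\theta$ along any $u$ with $\|u\|\le\sqrt P$. Let $K^P_\ell,C^P_\ell$ be the exact cross-covariances. The expansion in Appendix A.2 gives
$$
\dot K^P_\ell=R_\ell(u,\theta')\star C_{\ell-1}+q_\ell\star\dot C^P_{\ell-1}+o(1).
$$
The boundary terms vanish because $\theta'$ is flat.

An entry of $\dot C^P_\ell$ has the form $\mathbb E[\dot z\,\Psi(z,z')]$, where $\Psi(z,z')=\sigma'(z)(\sigma(z')-\mathbb E\sigma(z'))$. Write $\dot z$ and $(z,z')$ as sums of centered, jointly $\omega$-dependent terms with $L^p$ norms $a_j$ and $a'_j$. Both sequences are bounded in $\ell_2$, and $\max_ja'_j\to0$.

For the $j$-th term of $\dot z$, expand $\Psi$ to first order in the terms within distance $\omega$ of $j$. Then delete from the argument of $\nabla\Psi$ the terms within distance $2\omega$, so that the expectation factors. The total error is at most $C\sum_ja_j\max_{|k-j|\le2\omega}(a'_k)^2\to0$. Hence
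$$
\mathbb E[\dot z\,\Psi]=\mathbb E[\dot zz']\,\mathbb E\partial_2\Psi+\mathbb E[\dot zz]\,\mathbb E\partial_1\Psi+o(1).
$$
The first term is the corresponding entry of $\psi'(K_\ell)\circ\dot K^P_\ell$, up to $o(1)$. In the second, $\mathbb E\partial_1\Psi$ converges to a constant determined by $q$, and $\mathbb E[\dot zz]$ does not involve $\theta'$. Comparison with (A.2) proves (B.2).

By (B.1), $\sqrt P\|\varrho\|$ is polynomially bounded in $(\|\theta\|+\|\theta'\|)/\sqrt P$. The other rescaled quantities below also have bounded moments, so it suffices to prove convergence in probability.

Write $q=q_t$ and $\bar f=\bar f_t$. Let $\theta,\theta'$ be independent draws from $N(m,V_t)$. By calibration and concentration of Gaussian quadratic forms, $\theta,\theta',\theta^*$ are flat, with self-overlaps tending to $I$ and pairwise overlaps tending to $q$.

*Part 1.* The test error is $\mathbb E_{\theta,\theta'}[\mathcal K(\theta^*,\theta^*)-2\mathcal K(\theta,\theta^*)+\mathcal K(\theta,\theta')]$, which tends to $1-\Xi(q)$.

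*Part 2.* We have
$$
(\nu^2+e(q))\,\bar\mu(m)=\mathbb E_{\theta,\theta'}[\nabla_\theta\mathcal K(\theta,\theta^*)-\nabla_\theta\mathcal K(\theta,\theta')].
$$
Apply (B.2) to both terms. The function $\upsilon$ cancels.

*Part 3.* For small $s>0$, let $\theta^1,\theta^2\sim N(m,V_t)$ be jointly Gaussian with cross-covariance $sA$. Let $\theta^3\sim N(m,V_t)$ be independent of them. Put $f^a=f(x;\theta^a)$ and $U_s=\mathbb E[f^1(f^2-f^3)\mid x,m]$. The Hermite expansion gives
$$
U_s=\sum_{k\ge1}\frac{s^k}{k!}\langle\nabla^k\bar f,A^{\otimes k}\nabla^k\bar f\rangle_F=s\,\nabla\bar f^\top A\nabla\bar f+O(s^2).
$$
The remainder is uniform in $P$ because $A\preceq CV_t$.

Write $U_s^2$ using two independent triples. Lemma 5.2 and Wick's formula show that $\mathbb EU_s$ and $\mathbb EU_s^2$ converge to $\Xi(q+sA)-\Xi(q)$ and to its square. Letting $s\to0$ gives $\nabla\bar f^\top A\nabla\bar f\to\langle A,\nabla\Xi(q)\rangle$. By Part 1, $\mathbb E_i(y_i-\bar f)^2\to\nu^2+e(q)$. Since $\|\bar\mu\|=O(P^{-1/2})$, Part 3 follows.

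*Part 4.* The quantity is the squared Frobenius norm of the covariance operator of $\nabla\mu_i$. Up to a constant factor,
$$
\nabla\mu_i=(y_i-\bar f_i)\nabla^2\bar f_i-\nabla\bar f_i\nabla\bar f_i^\top,\qquad \bar f_i=\bar f(x_i;m).
$$
The covariance of this difference is at most twice the sum of the second-moment operators of its two terms. So we may treat them separately. The second contributes $\mathbb E_i\mathbb E_j(\nabla\bar f_i^\top\nabla\bar f_j)^4=O(P^{-2})$.

For the first, let $U=\sqrt P\langle\nabla^2\bar f_i,\nabla^2\bar f_j\rangle_F$. By (B.1), $\nabla^2\bar f_j$ has Frobenius norm $O(1)$ and hence nuclear norm $O(\sqrt P)$. Diagonalizing it and applying (B.1) to sample $i$ gives $U=O(1)$. By Hölder's inequality, it remains to show that $\mathbb E_i\mathbb E_jU^2\to0$. Now
$$
\mathbb E_i\mathbb E_jU^2=P\,\big\|\mathbb E_{\theta,\theta'}\nabla^2_\theta\nabla^2_{\theta'}\mathcal K\big\|_F^2=P\,\big\|\mathbb E_{\theta,\theta'}\nabla_\theta\nabla^2_{\theta'}\varrho\big\|_F^2\le CP\,\mathbb E_{\theta,\theta'}\|\varrho\|^2\to0 .
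$$
The second equality holds because $\nabla^2_{\theta'}$ annihilates the first two terms of (B.2). The inequality follows from Gaussian integration by parts and Bessel's inequality, using $V_t\succeq cI$. ∎

### B.3 Proof of Lemma 5.7

Put $\Theta_{abc}=\mathbb E[H_{ab}\delta_c]$. The expectation equals $\mathcal B(\Theta,\Theta)$, where
$$
\mathcal B(\Theta,\Theta')=\sum\Theta_{abc}A_{bb'}\Theta'_{cb'a},\qquad|\mathcal B(\Theta,\Theta')|\le\|A\|\|\Theta\|_F\|\Theta'\|_F .
$$
The slice $\Theta_{\cdot\cdot c}$ has operator norm at most $\kappa\|\delta_c\|_{L^2}/P$. So projecting the first index of $\Theta$ onto a subspace of dimension $\rho$ leaves squared Frobenius norm at most $\kappa^3\rho/P^2$. In particular $\|\Theta\|_F^2\le\kappa^3/P$.

Let $E$ be spanned by the eigenvectors of $\mathbb E\delta\delta^\top$ with eigenvalue above $K/P$. Then $\dim E\le\kappa P/K$. Split $\delta=\delta_1+\delta_2$ along $E$ and $E^\perp$, and split $\Theta=\Theta_1+\Theta_2$ accordingly.

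In $\mathcal B(\Theta,\Theta_1)$ the first index of $\Theta$ may be projected onto $E$. Hence $|\mathcal B(\Theta,\Theta_1)|\le C_\kappa\|A\|/(P\sqrt K)$. Also
$$
\|\Theta_2\|_F^2=\mathbb E[\langle H,H'\rangle_F\,\delta_2^\top\delta_2']\le\varepsilon\sqrt{\kappa K}/P,
$$
so $|\mathcal B(\Theta,\Theta_2)|\le C_\kappa\|A\|\varepsilon^{1/2}K^{1/4}/P$. Take $K=\varepsilon^{-2/3}$. ∎

## Appendix C. Proof of Theorem 4.4

In this model distinct patches are independent. Only lag zero enters the preceding arguments, and overlaps are pairs of scalars.

We use the following result of Benaych-Georges and Nadakuditi (2012). Let $v,w$ be unit vectors and let $\mathbf G$ be a $k\times r$ standard Gaussian matrix. Suppose $k/r$ is fixed and $\varsigma^2\sqrt{kr}$ has a positive limit smaller than $\xi^2$. Then the top singular value of $\xi vw^\top+\varsigma\mathbf G$ converges to a constant separated from the other singular values. The squared correlations of the top singular vectors with $w$ and $v$ converge to explicit positive constants, which tend to $1$ as the limit of $\varsigma^2\sqrt{kr}$ tends to $0$.

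Let $w,v$ be the normalized teacher layers and put $M=M(\mathbf 1)$. The labels depend on $X_i$ only through $X_iw$. So
$$
M=uw^\top+\frac{\|y\|}n\,\mathbf G(I-ww^\top),\qquad u=\frac1n\sum_iy_iX_iw,
$$
with $\mathbf G$ independent of $(u,y)$. Put $\varsigma^2=(1+\nu^2)/n$, so that $\|y\|/n\sim\varsigma$.

Given the teacher, the summands of $u$ are i.i.d. with mean $(\xi+o(1))v$. Their covariance has bounded norm and trace $(1+\nu^2+o(1))k$. Second and fourth moments give $u=\xi v+u'$ with
$$
v^\top u'\to0,\qquad\|u'\|^2-\varsigma^2k\to0,\qquad\|u'\|_\infty\to0 .
$$
A rotation fixing $v$ therefore takes $u'$ to within $o(1)$ of an independent vector $\varsigma g$. It takes $M$ to within $o(1)$, in operator norm, of a matrix distributed as $\xi vw^\top+\varsigma\mathbf G$.

The cited result thus applies when $\alpha>\alpha_c$. Let $q_0=(q_w,q_v)$ be the limiting squared correlations of the singular vectors $\hat w,\hat v$. Start the algorithm from
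$$
h_0=q_0(I-q_0)^{-1},\qquad m_0=(\sqrt{rq_w}\,\hat w,\ \sqrt{kq_v}\,\hat v).
$$
The component of $\hat w$ orthogonal to $w$ is uniformly oriented, and so is the component of $\hat v$ orthogonal to $u$. Hence $m_0$ is flat. With the correct signs it is calibrated.

To prove regularity, choose a smooth compactly supported function $\varphi$ that equals $1$ near the top eigenvalue of $M^\top M$ and $0$ near the rest of the spectrum. Define $\hat w(\tau)$ by normalizing $\varphi(M(\tau)^\top M(\tau))w$, with a smooth cutoff when its norm is small. Define $\hat v(\tau)$ in the same way.

By Fourier inversion and Duhamel's formula, all derivatives of the matrix function $\varphi$ are bounded in operator norm, independently of the dimension. In every $L^p$ we have $\|M(\tau)\|=O(1)$ and $\|\partial M/\partial\tau_i\|=O(P^{-1/2})$. Hence $m_0$ is regular of size $\sqrt P$, and Steps 1–4 of Section 5.2 apply.

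Removing any $T$ samples changes $M$ by $o(1)$, uniformly. So with probability tending to one, these functions equal the true singular vectors at every $\tau$ used, oriented consistently with those of $M$. Only two global signs are unknown. Run all four choices and select the best on $\lfloor\sqrt P\rfloor$ held-out samples. The moment bounds hold for every choice, so the selection loses $o(1)$.

All $q_t$ are positive, so $e(q_T)<1$. For large $\alpha$, both $q_0$ and every minimizer of $\Phi$ dominate $I/2$, by Corollary 4.2(a) and (D.1). Step 5 with $\kappa=1/2$ finishes the proof. ∎

## Appendix D. Proof of Corollary 4.2 and the Uncentered Model

Put $\phi(u)=-u-\log(1-u)$. By (A.1), we have $\bar C_\ell\le\bar K_\ell\le\bar q_\ell$ and $K_{\ell+1}\preceq\bar C_\ell I$. Together with Jensen's inequality, this gives
$$
\Xi(q)\le\bar q_\ell,\qquad \Xi(q)\le\psi^{\circ(L-1-\ell)}(\bar q_\ell)\ \ (\ell<L),\qquad 2J(q)\ge\sum_\ell p_\ell\,\phi(\bar q_\ell). \tag{D.1}
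$$
For $e_0\in(0,1]$, take $q_\ell=(1-e_0p_\ell\chi^{\ell-L})I$. Since $1-\psi(u)\le\chi(1-u)$, this point satisfies
$$
e(q)\le e_0,\qquad 2J(q)\le\log(1/e_0)+D\log\chi+H(p). \tag{D.2}
$$
The entropy $H(p)$ is at most $\min\{\log L,\,1+\log(1+D)\}$.

**(a)** By (D.1) and (D.2), the error $e$ at a minimizer satisfies, for every $e_0$,
$$
\alpha\log(1+e/\nu^2)-\log e\le\alpha\log(1+e_0/\nu^2)-\log e_0+C .
$$
Taking $e_0=1$ proves the claim for $\alpha<1$. Taking $e_0=1/\alpha$ or $e_0=\nu^2$ shows that $e\to0$ in the other two limits.

By (D.1), the entries of $I-q$ are then $O(e)$. So $\langle\nabla\Xi(q),I-q\rangle\sim e$. The fixed-point equation gives $\langle\mathsf b(q),I-q\rangle=\operatorname{Tr}q\to1$. Hence $\alpha e/(\nu^2+e)\to1$, which is the claim.

**(b)** The entries of $q_\ell$ are at most $d_\ell\bar q_\ell$ in absolute value, and $|\psi(t)|\le|t|$. So $\Xi\le C\prod_\ell\bar q_\ell\le CJ^{L/2}$. At a minimizer, comparison with $q=0$ gives $2J\le\alpha\Xi/\nu^2$. Thus either $\Xi=0$ or $\Xi\ge c\,\alpha^{-L/(L-2)}$. The second case is impossible for small $\alpha$ and occurs for large $\alpha$ by (a). Monotonicity of $\mathcal E$ gives the jump.

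**(c)** For non-affine $\sigma$ we have $\chi>1$ and $\psi(u)<u$ on $(0,1)$. Fix $\delta\in(0,1)$. The inverse iterates $u_j=\psi^{\circ(-j)}(\delta)$ increase to $1$, and $(1-u_j)/(1-u_{j+1})\to\chi$. Put $B=D\log\chi$. As $D\to\infty$, (D.1) shows that
$$
\Xi(q)\ge\delta\quad\Longrightarrow\quad2J(q)\ge(1-o(1))B .
$$

At $\alpha=(1-\varepsilon)\alpha^*$ we have $2\Phi(0)=(1-\varepsilon)B$. So every minimizer has $\Xi<\varepsilon$.

At $\alpha=(1+\varepsilon)\alpha^*$, (D.2) with $e_0=1/D$ gives $2\min\Phi\le(1+o(1))B$. If $\delta$ is small, any point with $\Xi<\delta$ has $2\Phi\ge(1+\varepsilon/2)B$. Any point with $\Xi\ge\delta$ and $e\ge\varepsilon$ has $2\Phi\ge(1+c-o(1))B$. So every minimizer has $e<\varepsilon$.

For linear $\sigma$, use (D.2) with $\chi=1$ and $e_0=\varepsilon/2$.

**(d)** Minimizers are scalar pairs $(u,v)$, and
$$
2\Phi(u,v)-2\Phi(0)=\alpha\log\Big(1-\frac{v\psi(u)}{1+\nu^2}\Big)+\beta_1\phi(u)+\beta_2\phi(v).
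$$
For $\alpha>\alpha_c$, the quadratic part is negative in some direction of the positive quadrant. So $\mathcal E(\alpha)<1$.

For $\alpha<\alpha_c$, use the arithmetic–geometric mean inequality and the convexity of $-\log(1-x)$. It then suffices to prove
$$
-\log(1-v\psi(u))\le2\xi^2\sqrt{\phi(u)\phi(v)}=\xi^2uv\sqrt{\rho(u)\rho(v)},\qquad \rho(u)=\sum_{j\ge0}\frac{2u^j}{j+2}.
$$
Put $a(u)=1+u/3+u^3/20$ and $t_j=(j+2)/(2(j+1)^2)$, with $t_{-1}=0$. By the hypothesis, the bound $\psi(u)\le u$ and Cauchy–Schwarz, the left side is at most
$$
\xi^2uv\,a(u)\sum_j\frac{(uv)^j}{j+1}\le\xi^2uv\,a(u)\sqrt{\rho(v)}\Big(\sum_jt_ju^{2j}\Big)^{1/2}.
$$
On $[0,1]$ we have $a(u)^2\le1+\frac23u+\frac19u^2+\frac17u^3$. Comparing coefficients with $\rho(u)$, it remains to check
$$
t_j+\tfrac19t_{j-1}\le\tfrac1{j+1},\qquad \tfrac23t_j+\tfrac17t_{j-1}\le\tfrac2{2j+3}.
$$
The cases $j=0,1$ are direct. For $j\ge2$, use $t_j\le\frac3{4(j+1)}$ and $t_{j-1}\le\frac9{8(j+1)}$.

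Finally, $\psi(u)\le\xi^2u+(1-\xi^2)u^2$ verifies the hypothesis when $\xi^2\ge3/4$. For ReLU, the Hermite expansion gives $\psi(u)/\xi^2\le u+u^2/\pi+(1-3/\pi)u^4$, and $1-3/\pi<1/20$. ∎

**The uncentered model.** The passage from information to error used only (5.3) and a fourth-moment bound. So it suffices to show that two changes alter the information by $o(P)$.

First, normalizing the filter changes the vector $\mathcal T$ of noiseless centered labels by some $U$ with $\mathbb E\|U\|^2=o(P)$. The observation $\mathcal T+U+g$ can be formed from $\mathcal T+\sqrt{1-\delta}\,g'$ and $U+\sqrt\delta\,g''$. Its information therefore exceeds that of $\mathcal T+g$ by at most $C\delta P+\mathbb E\|U\|^2/(2\delta)$. The same holds with the two models exchanged. Let $P\to\infty$ and then $\delta\to0$.

Second, with one hidden layer, dropping the centering shifts the label vector along the known direction $(\sqrt{\lambda_i})_i$. The coordinate along this direction has second moment $O(n)$, so it carries only $O(\log n)$ information. ∎
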